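# Polymatroid Optimization with Testing beyond Equal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker maximizes $\sum_{i=1}^N W_ix_i$ over a polymatroid. The coefficients $W_i$ are independent, with known distributions and finite means, and she may adaptively pay to test them before choosing $x$. Attias (2016) showed that a myopic rule decides optimally when to stop if all the means are equal. With unequal means, two tests can be valuable together and worthless apart, and the myopic policy can be no better than never testing.

We allow arbitrary distributions and positive testing costs. We measure a policy by its *risk*: its expected testing cost plus its expected loss relative to full information. Let $R^*$ be the optimal risk, and let $\rho R^*$ be the risk of never testing. We give a simple one-step policy and prove the following.

1. On every polymatroid its risk is at most $2(1+\ln\rho)R^*$, and it stops only when stopping is optimal. Given explicit finite distributions and a value oracle, a randomized version runs in polynomial time, with $2+\varepsilon$ in place of $2$.
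2. With equal means it is the myopic policy, and the factor improves to $1+\ln\rho$. Achieving $(1-\varepsilon)\ln\rho+O(1)$ is NP-hard, even for i.i.d. coefficients and unit costs.
3. The factor $2(1+\ln\rho)$ still holds when the coefficients form independent blocks, arbitrarily correlated within each block, and tests reveal unions of blocks. It also holds for general problems that are affine in the coefficients and have a submodular optimal value.

We also obtain a guarantee under a testing budget, and a factor of $8$ for the risk of single-machine scheduling with independent random weights and known processing times.

## 1 Introduction

In many optimization problems the data can be measured before a solution is chosen, but each measurement has a price. Combinatorial optimization with testing models this situation. The feasible solutions are known and the objective coefficients are random. A *policy* adaptively pays to observe some of the coefficients and then returns a solution. Its *profit* is the value of that solution less the testing costs.

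For example, suppose that a utility draws water from several wells through a capacitated network, and that a survey of a well reveals its net revenue per unit. The feasible supply vectors form a polymatroid. Deciding which wells to survey is therefore an instance of *linear optimization over a polymatroid with testing* (LOPT), a class that also contains selection, $K$-selection and maximum spanning tree with testing.

LOPT was introduced in the thesis of Attias (2016), in joint work with Shaposhnik. They proved that when all coefficients have the same mean, one should stop exactly when no single test pays for itself. They also found an optimal testing order for spanning trees with i.i.d. weights, and for symmetric polymatroids with convex-ordered coefficients. Unequal means and non-uniform costs were left for future work, and no testing order was given for a general polymatroid. We address all three.

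**Profit and Risk.** Let $\varphi(w)$ be the optimal value for coefficients $w$. The *risk* of a policy is $\mathbb E\varphi(W)$ minus its expected profit. This is the usual Bayes risk of sequential analysis, and minimizing it is equivalent to maximizing profit.

Approximating the two is not equivalent. In a selection or spanning tree problem, adding a large constant to all coefficients changes no optimal decision and no risk. Yet it lets the policy that never tests earn nearly the optimal profit, in relative terms.

We write $R^*$ for the optimal risk and $R_0$ for the risk of never testing. We assume $R_0>0$ and set
$$\rho=R_0/R^*\ge1 .$$
Never testing is thus a $\rho$-approximation.

**Optimistic Decisions.** Let $m$ hold the observed values of the tested coefficients and the means of the others. The myopic policy evaluates a test of $W_i$ with the other coefficients fixed at $m$. We evaluate it more optimistically:

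- When $W_i$ exceeds its mean, it competes against the downside $\min\{W_j,m_j\}$ of every other coefficient.
- When $W_i$ falls below its mean, it competes against the upside $\max\{W_j,m_j\}$.

We call the resulting score the *optimistic gain*. Our policy performs the test with the largest optimistic gain per unit cost, as long as this ratio exceeds one.

Two facts drive the analysis. First, the current optimistic gains bound what any adaptive policy can gain. Second, the optimistic gain is the expected decrease of a potential that always lies between the risk of stopping and twice that risk.

### 1.1 Our Results

Unless stated otherwise, the coefficients are independent with finite means, and the costs are arbitrary positive numbers.

**Selection with Testing.** Already for two alternatives, the myopic policy and all committing policies (defined in Section 1.2) can have approximation factor at least $\rho$, with $\rho$ arbitrarily large (Lemma 2.1).

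**Linear Optimization over a Polymatroid with Testing.** Our policy has factor $2(1+\ln\rho)$ on every polymatroid, and factor $1+\ln\rho$ when the means are equal (Theorem 3.9). The coefficients may be correlated within independent blocks, and the tests may form any menu of unions of blocks. For explicit finite distributions, an explicit menu and a value oracle, factor $(2+\varepsilon)(1+\ln\rho)$ is attainable in randomized polynomial time (Theorem 3.11).

The coefficient of $\ln\rho$ is optimal for equal means, and within a factor of two of optimal in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.12). The dependence on $\rho$ cannot be traded for a modest dependence on $N$: polynomially many value queries cannot guarantee a factor $o(N/\log^2N)$ (Theorem 3.13).

**Additional Results.** The factor $2(1+\ln\rho)$ extends to every problem that is affine in the coefficients and has a submodular optimal value (Theorem 4.2). In this generality, and with exact gains, the same testing order competes with every policy under a hard budget. It loses a factor $1+\varepsilon$ and an additive $\delta R_0$ relative to full information, using $O(\varepsilon^{-1}\log(2/\delta))$ times the budget (Theorem 4.3). For sums of such problems in which each summand involves at most $k$ tests, a randomized order has factor $4k$, regardless of $\rho$ (Theorem 4.4).

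### 1.2 Related Work

If only tested items may be selected, selection with testing is Pandora's problem. It was solved by Weitzman (1979), and for matroids by Singla (2018). Without this restriction (Attias et al., 2017; Doval, 2018) it is NP-hard (Fu et al., 2023). The profit admits an approximation scheme for one selection (Fu et al., 2023; Beyhaghi and Cai, 2023) and for $K$ selections (Beyhaghi et al., 2026).

For matroids, the known algorithms use *committing* policies (Beyhaghi and Kleinberg, 2019). Such a policy decides in advance, for each item and possibly at random, either never to test it or never to select it untested. These policies achieve $1-1/e$ for maximization (Chawla et al., 2025) and $4/3$ for minimization (Scully and Doval, 2024). All these guarantees are relative to the total objective. They do not bound the risk ratio, and our bounds do not imply them. We know of no earlier approximation of the risk for general polymatroids with unequal means.

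The myopic gain is the knowledge gradient of optimal learning; see Ryzhov and Powell (2012). Logarithmic analyses of greedy submodular covering go back to Wolsey (1982), and Golovin and Krause (2011) developed an adaptive theory. With equal means, Attias (2016, Corollary 3.9) shows that myopic gains only decrease, so a logarithmic bound is natural in that case. With unequal means they can increase.

Replacing the value of information by a better-behaved surrogate is an idea of Golovin et al. (2010) and Chen et al. (2015). Their factors grow with the logarithm of the inverse probability of the least likely joint realization, which is $\Omega(N)$ for $N$ independent non-constant coefficients. Our potential is different, and we do not use adaptive submodularity.

Goel et al. (2010) and Wang et al. (2022) give guarantees with an enlarged budget when only probed items may be selected. Diwan et al. (2026) study exact identification of a minimum spanning tree with random binary weights. The testing framework originates in the scheduling model of Levi et al. (2019), where tests consume machine time.

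We borrow three standard devices: independent copies as in adaptivity-gap proofs (Gupta et al., 2017), the sampling method of Karp and Luby (1983), and the randomized covering rule of Pitt (1985).

## 2 Selection with Testing

We begin with an example that shows what a policy must detect. Exactly one of two alternatives is selected, so $\varphi(w)=\max\{w_1,w_2\}$. For $0<p\le1/100$, let
$$W_1=\begin{cases}1&\text{w.p. }1/4\\3&\text{w.p. }3/4,\end{cases}\qquad W_2=\begin{cases}2&\text{w.p. }p\\0&\text{w.p. }1-p,\end{cases}$$
with testing costs $c_1=\sqrt p$ and $c_2=p^2$.

**Lemma 2.1.** *In this instance $R_0=p/4$ and $R^*\le2p^{3/2}$. The myopic policy and every committing policy have risk at least $R_0$.*

*Proof.* Without tests the first alternative is selected, so $R_0=\mathbb E(W_2-W_1)^+=p/4$. Testing $W_2$, and then testing $W_1$ only if $W_2=2$, always finds the better alternative. Its expected cost is $p^2+p^{3/2}$.

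Since $W_1>\mathbb EW_2$ and $W_2<\mathbb EW_1$ always hold, no single test changes the selection. Hence the myopic policy never tests, whatever the costs are. For the same reason, a policy that commits never to test $W_1$ has risk at least $R_0$.

A policy with the other commitment for $W_1$ has two options, whatever it has learned about $W_2$. It can test $W_1$ and pay $\sqrt p$, or select the second alternative and lose at least $3/4$ in expectation. Both amounts exceed $p/4$. ∎

Here both myopic gains are zero, while both optimistic gains (Definition 3.3) equal $p/4$. Our policy tests $W_2$, and then tests $W_1$ exactly when $W_2=2$.

## 3 Linear Optimization over a Polymatroid with Testing

We review polymatroids in Section 3.1 and formulate the problem in Section 3.2. Sections 3.3–3.5 define and analyze the policy. Section 3.6 implements it in polynomial time, and Section 3.7 proves the lower bounds.

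### 3.1 Submodular Functions and Polymatroids

Let $f:2^{[N]}\to\mathbb R$ be normalized, non-decreasing and submodular. Its polymatroid is
$$\Big\{x\ge0:\ \sum_{i\in S}x_i\le f(S)\text{ for all }S\subseteq[N]\Big\}.$$
By the greedy algorithm of Edmonds (1970), the maximum of $w\cdot x$ over this set is
$$\varphi(w)=\int_0^\infty f(\{i:w_i>t\})\,dt. \tag{1}$$
We also allow the constraint $\sum_ix_i=f([N])$, as in selection and spanning trees. This adds $\int_{-\infty}^0[f(\{i:w_i>t\})-f([N])]\,dt$ to (1).

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and put $y^+=y\vee0$ and $y^-=(-y)\vee0$. The vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere.

**Lemma 3.1.** *The function $\varphi$ is convex and Lipschitz. It is also submodular, meaning that $\varphi(a\vee b)+\varphi(a\wedge b)\le\varphi(a)+\varphi(b)$.*

*Proof.* It is a maximum of finitely many linear functions. The level sets of $a\vee b$ and $a\wedge b$ are the unions and intersections of those of $a$ and $b$. Submodularity follows by integrating the inequality for $f$. ∎

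**Fact 3.2.** *Let $a\le b$ and $y\ge0$, with $a_i=b_i$ whenever $y_i>0$. Then*
$$\varphi(b+y)-\varphi(b)\le\varphi(a+y)-\varphi(a),\qquad \varphi(a-y)-\varphi(a)\le\varphi(b-y)-\varphi(b).$$

The first inequality is submodularity for the pair $a+y,\ b$. The second is submodularity for the pair $a,\ b-y$.

### 3.2 Problem Formulation

The coordinates are partitioned into $n$ *blocks*. The vector $W$ has finite mean and its blocks are independent. There is a finite menu of *tests*. Each test $A$ is a union of blocks, costs $c_A>0$, and reveals $W_A$. The model of Attias (2016) is the case in which blocks and tests are singletons and the costs are equal.

A state is a pair $s=(U,m)$, where $U$ is the set of untested coordinates and $m$ is the conditional mean of $W$. We write $\mathbb E_s$ for expectation given $s$, and $d=W-m$ for the deviation, which is supported on $U$. For a union of blocks $A$, revealing $W_A$ leads to the random state
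$$s+A=(U\setminus A,\ m+d_A).$$
We may assume that every test performed reveals a new block, so a policy performs at most $n$ tests.

Stopping at $s$ earns $\varphi(m)$ in expectation. The *regret* of stopping and the *myopic gain* of $A$ are
$$R(s)=\mathbb E_s\varphi(W)-\varphi(m),\qquad \Delta_A(s)=\mathbb E_s\varphi(m+d_A)-\varphi(m)=R(s)-\mathbb E_sR(s+A).$$
Both are non-negative by Jensen's inequality. Our gains do not include the testing cost.

The risk of a policy is its expected cost plus the expected regret of its final state. The optimal risk satisfies
$$R^*(s)=\min\Big\{R(s),\ \min_{A:\,A\cap U\ne\emptyset}\big[c_A+\mathbb E_sR^*(s+A)\big]\Big\}.$$
At the initial state $s_0$ we have $R_0=R(s_0)$ and $R^*=R^*(s_0)$. Note that $R^*\ge\min\{R_0,\min_Ac_A\}>0$.

### 3.3 Optimistic Gains

**Definition 3.3.** The *potential* of a state and the *optimistic gain* of a union of blocks $A$ are
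$$P(s)=\mathbb E_s\big[2\varphi(W)-\varphi(W\vee m)-\varphi(W\wedge m)\big],\qquad v_A(s)=P(s)-\mathbb E_sP(s+A).$$

We have $W\wedge m=m-d^-$ and $W\vee m=m+d^+$. Revealing $W_A$ adds $d_A^+$ to the first vector and subtracts $d_A^-$ from the second. Therefore $v_A(s)=\mathbb E_s\,g_A(d)$, where
$$g_A(y)=\big[\varphi(m-y^-+y_A^+)-\varphi(m-y^-)\big]+\big[\varphi(m+y^+-y_A^-)-\varphi(m+y^+)\big]. \tag{2}$$

The next lemma shows that (2) bounds the effect of revealing $A$, no matter which other coordinates are revealed.

**Lemma 3.4.** *For every vector $y$ and disjoint sets $A,S\subseteq[N]$,*
$$\varphi(m+y_{S\cup A})-\varphi(m+y_S)\le g_A(y).$$

*Proof.* Move from $m+y_S$ to $m+y_{S\cup A}$ by first adding $y_A^+$ and then subtracting $y_A^-$.

We have $-y^-\le y_S$, and both sides vanish on the support of $y_A^+$. By Fact 3.2, the first move changes $\varphi$ by at most the first bracket of (2).

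Similarly, $y_S+y_A^+\le y^+$, and both sides vanish on the support of $y_A^-$. So the second move changes $\varphi$ by at most the second bracket. ∎

**Lemma 3.5.** *At every state $s$:*

1. *$R(s)\le P(s)\le2R(s)$.*
2. *$v_A(s)\ge\Delta_A(s)\ge0$, and $v_D(s)\le v_A(s)$ for unions of blocks $D\subseteq A$.*
3. *If all untested coefficients have the same mean, then $P(s)=R(s)$ and $v_A(s)=\Delta_A(s)$.*

*Proof.* (1) By submodularity,
$$P(s)-R(s)=\mathbb E_s[\varphi(W)+\varphi(m)-\varphi(W\vee m)-\varphi(W\wedge m)]\ge0.$$
Since $(W\vee m)+(W\wedge m)=W+m$, convexity gives
$$2R(s)-P(s)=\mathbb E_s[\varphi(W\vee m)+\varphi(W\wedge m)]-2\varphi(m)\ge2\,\mathbb E_s\varphi\Big(\frac{W+m}2\Big)-2\varphi(m)\ge0.$$

(2) The first claim is Lemma 3.4 with $S=\emptyset$. The second follows from $v_A(s)-v_D(s)=\mathbb E_s\,v_A(s+D)\ge0$.

(3) Let $\mu$ be the common mean. At a level $t\ge\mu$, the level sets of $W\vee m$ and $W\wedge m$ are those of $W$ and $m$, respectively. At a level $t<\mu$ they are those of $m$ and $W$. By (1), $\varphi(W\vee m)+\varphi(W\wedge m)=\varphi(W)+\varphi(m)$. Hence $P=R$ at $s$ and at all later states, which gives $v_A=\Delta_A$. ∎

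### 3.4 Stopping-Rule Analysis

An optimistic gain can increase after other tests are performed, and an adaptive policy can wait for this to happen. Nevertheless, the gains at the starting state bound what the policy achieves. The proof credits the tests in reverse order, so that each test is evaluated only against coordinates that were still unknown when it was chosen.

Let $\zeta(s)=\max_Av_A(s)/c_A$, where $A$ ranges over the menu.

**Lemma 3.6.** (Stopping Rule) *Suppose that a policy starts at $s$, performs each test $A$ with probability $\pi_A$, and ends with expected regret $Q$. Then*
$$R(s)-Q\le\sum_A\pi_Av_A(s). \tag{3}$$
*Consequently,*
$$R(s)\le\max\{1,\zeta(s)\}\,R^*(s), \tag{4}$$
*and stopping is optimal whenever $\zeta(s)\le1$.*

*Proof.* Throughout, $m$, $d$ and $g$ refer to the starting state $s$. Let $A_1,\dots,A_\tau$ be the tests performed. Let $D_t\subseteq A_t$ be the set of coordinates first revealed at step $t$, and let $S_t=D_{t+1}\cup\dots\cup D_\tau$. The final mean vector is $m+d_{S_0}$ and $S_\tau$ is empty, so
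$$R(s)-Q=\mathbb E_s\big[\varphi(m+d_{S_0})-\varphi(m)\big]=\mathbb E_s\sum_{t=1}^\tau\big[\varphi(m+d_{S_t\cup D_t})-\varphi(m+d_{S_t})\big].$$

Let $d'$ be an independent copy of $d$. Let $d^{\,t}$ agree with $d'$ on $D_1\cup\dots\cup D_{t-1}$ and with $d$ elsewhere. The vectors $d^{\,t}$ and $d$ agree on $S_t\cup D_t$. Hence Lemma 3.4 bounds the $t$-th summand by $g_{D_t}(d^{\,t})$, for every realization.

Now condition on the policy's random bits and on its observations before step $t$. These determine whether $t\le\tau$, and if so they determine $A_t$ and $D_t$. Under this conditioning the blocks of $d^{\,t}$ are independent and have their original distributions, because every observed block has been replaced by a fresh copy. The conditional expectation of $g_{D_t}(d^{\,t})$ is therefore $v_{D_t}(s)\le v_{A_t}(s)$. Summing over $t$ proves (3).

Applying (3) to an optimal policy gives $R(s)\le Q+\zeta(s)\sum_A\pi_Ac_A$. Since $R^*(s)=Q+\sum_A\pi_Ac_A$, inequality (4) follows. ∎

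With equal means, Lemmas 3.5 and 3.6 recover the optimality of the myopic stopping rule (Attias, 2016, Theorem 3.11).

### 3.5 Testing-Order Analysis

We first record that free information does not increase the optimal risk.

**Lemma 3.7.** *If an optimal policy from $s$ performs $A$ with probability $\pi_A$, then $\mathbb E_sR^*(s+A)\le R^*(s)-\pi_Ac_A$.*

*Proof.* From $s+A$, imitate that policy as if $W_A$ were unknown, but skip every test that reveals nothing new. In particular, $A$ is never paid for. The final state is the imitated policy's final state with $A$ also revealed. Since $\Delta_A\ge0$, its expected regret is no larger. ∎

For $\kappa\ge1$, call a policy *$\kappa$-greedy* if at every state $s$:

- it stops only if $R(s)\le\kappa R^*(s)$;
- it performs $A$ only if $R^*(s)>0$ and $\kappa\,v_A(s)/c_A\ge R(s)/R^*(s)$.

**Lemma 3.8.** (Testing Order) *Let $b\ge1$ satisfy $P\le bR$ at all states. Every $\kappa$-greedy policy has risk at most $\kappa b(1+\ln\rho)R^*$.*

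*Proof.* For $p,r\ge0$, define
$$\psi(p,r)=\inf_{z\ge1}\Big[\frac pz+r\ln z\Big].$$
For $r>0$ the infimum is attained at $z=\max\{1,p/r\}$. It equals $p$ if $p\le r$, and $r(1+\ln(p/r))$ otherwise. Thus $\psi$ is non-decreasing in both arguments and $\psi(p,r)\ge\min\{p,r\}$.

Put $\Psi(s)=\psi(P(s),bR^*(s))$. We show, by induction on the number of untested blocks, that the policy's risk from $s$ is at most $\kappa\Psi(s)$.

If the policy stops, then $R(s)\le\kappa\min\{P(s),bR^*(s)\}\le\kappa\Psi(s)$.

Suppose that it performs $A$, and let $z=\max\{1,P(s)/(bR^*(s))\}$. Then $z\le R(s)/R^*(s)\le\kappa v_A(s)/c_A$. Use this same $z$ in the infimum that defines $\Psi(s+A)$. By Lemma 3.7,
$$\mathbb E_s\Psi(s+A)\le\frac{P(s)-v_A(s)}z+bR^*(s)\ln z=\Psi(s)-\frac{v_A(s)}z\le\Psi(s)-\frac{c_A}\kappa .$$
So the risk from $s$ is at most $c_A+\kappa\,\mathbb E_s\Psi(s+A)\le\kappa\Psi(s)$.

Finally, $\Psi(s_0)\le\psi(bR_0,bR^*)=b(1+\ln\rho)R^*$. ∎

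We can now state the policy and our main result.

> **Policy 1**
>
> 1. At the current state $s$, find a test $A$ that maximizes $v_A(s)/c_A$.
> 2. If $v_A(s)>c_A$, perform $A$, update $s$, and go to step 1.
> 3. Otherwise, return a solution that is optimal for the coefficients $m$.

**Theorem 3.9.** *For every LOPT as in Section 3.2, Policy 1 has risk at most $2(1+\ln\rho)R^*$. It stops only when stopping is optimal, and the expected value of the solution it returns is at least the optimal expected profit.*

*If all coefficients have the same mean, then Policy 1 is the myopic policy that maximizes $\Delta_A/c_A$, and its risk is at most $(1+\ln\rho)R^*$.*

*Proof.* If the policy stops at $s$, then $R(s)=R^*(s)$ by (4). If it performs $A$, then $2R(s)\ge P(s)\ge v_A(s)>0$. So (4) gives $R^*(s)>0$ and $v_A(s)/c_A\ge R(s)/R^*(s)$. The policy is therefore $1$-greedy. By Lemma 3.5, we may apply Lemma 3.8 with $b=2$ in general, and with $b=1$ for equal means.

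At the final state $s_f$, Lemma 3.7 gives $\mathbb ER(s_f)=\mathbb ER^*(s_f)\le R^*$. Hence the returned solution has expected value at least $\mathbb E\varphi(W)-R^*$, which is the optimal expected profit. ∎

### 3.6 A Polynomial-Time Implementation

Suppose that the menu and the finite distribution of each block are listed explicitly, and that $f$ is given by a value oracle. Myopic gains for singleton tests can then be computed exactly. Optimistic gains may be dominated by very rare events, so direct simulation does not suffice. We use importance sampling instead.

Fix a state $s$ with $U\ne\emptyset$ and an optimal solution $x$ for $m$. Define
$$h(y)=\varphi(m+y)-\varphi(m)-x\cdot y.$$
This function is convex, submodular and non-negative, with $h(0)=0$ and $\mathbb E_sh(d)=R(s)$. Let
$$\bar g_A(d)=h(d_A^+-d^-)-h(-d^-)+h(d^+-d_A^-)-h(d^+).$$
This equals $g_A(d)-x\cdot d_A$, so its mean is $v_A(s)$. Finally, let
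$$\Gamma(d)=\sum_{B,C}h(d_B^+-d_C^-),\qquad\gamma=\mathbb E_s\Gamma(d),$$
where the sum is over ordered pairs of untested blocks, including $B=C$. The number $\gamma$ can be computed exactly, since each term involves at most two blocks.

**Lemma 3.10.** *For every test $A$ we have $0\le\bar g_A(d)\le2\Gamma(d)$. Moreover, $R(s)\le\gamma\le3n^2R(s)$.*

*Proof.* By Fact 3.2, $\bar g_A(d)\ge h(d_A^+)+h(-d_A^-)\ge0$.

Let $y,y',z,z'\ge0$ have disjoint supports. Submodularity and non-negativity give
$$h(y+y'-z)\le h(y-z)+h(y'-z),\qquad h(y-z-z')\le h(y-z)+h(y-z').$$
Suppose that $A$ meets $U$; otherwise $\bar g_A=0$. Splitting into blocks shows that each of $h(d_A^+-d^-)$, $h(d^+-d_A^-)$ and $h(d)$ is at most $\Gamma(d)$. Hence $\bar g_A(d)\le2\Gamma(d)$ and $R(s)\le\gamma$.

Fact 3.2 and non-negativity also give
$$h(y-z)\le h(y+y'-z)+h(y)\le h(y+y'-z-z')+h(y)+h(-z).$$
For $B\ne C$, take $(y,z,y',z')=(d_B^+,d_C^-,d_C^+,d_B^-)$. Submodularity for the pairs $d_B,0$ and $d_C,0$ gives $h(y)\le h(d_B)$ and $h(-z)\le h(d_C)$. Therefore
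$$h(d_B^+-d_C^-)\le h(d_{B\cup C})+h(d_B)+h(d_C).$$
This inequality is trivial for $B=C$. By Jensen's inequality, each term on the right has mean at most $R(s)$. ∎

**Theorem 3.11.** *In this input model, for every $\varepsilon\in(0,1]$ there is a randomized policy with risk at most $(2+\varepsilon)(1+\ln\rho)R^*$. Its running time is polynomial in the input length, the bit length of the values of $f$, and $1/\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/5$. At a state $s$, stop if $\gamma=0$. Otherwise, draw simulated deviations as follows. Choose a pair $B,C$ together with outcomes for these blocks, with probability proportional to the prior probability of the outcomes times $h(d_B^+-d_C^-)$. Draw the other untested blocks from their priors.

The resulting $d$ has density $\Gamma(d)/\gamma$ relative to the prior. By Lemma 3.10, $\gamma\,\bar g_A(d)/\Gamma(d)$ is an unbiased estimate of $v_A(s)$ that lies in $[0,2\gamma]$.

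Set $\eta=\delta\gamma/(6n^3)$, so that $\eta\le\delta R(s)/(2n)$. If the menu has $T$ tests, then by Hoeffding's inequality $O(n^6\delta^{-2}\log(2T/\beta))$ samples estimate all the gains within $\eta$, except with probability $\beta$. Subtract $\eta$ from each estimate, call the result $v'_A$, and take one step of Policy 1 using $v'_A$.

Suppose that the estimates are accurate. Then $v_A(s)-\delta R(s)/n\le v'_A\le v_A(s)$. Since $\sum_A\pi_A\le n$, inequality (3) gives
$$(1-\delta)R(s)\le\max\{1,\max_Av'_A/c_A\}\,R^*(s).$$
So the step is $\kappa$-greedy for $\kappa=1/(1-\delta)$.

If the estimates fail at $s$, the risk from then on is still at most $nc_{\max}+R(s)$. There are at most $n+1$ steps, and $R$ does not increase in expectation. The induction of Lemma 3.8 therefore bounds the total risk by
$$\frac2{1-\delta}(1+\ln\rho)R^*+\beta(n+1)(nc_{\max}+R_0).$$
Let $\gamma_0$ be the value of $\gamma$ at $s_0$, and choose
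$$\beta=\frac{\delta\min\{c_{\min},\ \gamma_0/(3n^2)\}}{(n+1)(nc_{\max}+\gamma_0)}.$$
Then the last term is at most $\delta R^*$, and $\log(1/\beta)$ is polynomially bounded. The theorem follows because $2/(1-\delta)+\delta\le2+\varepsilon$. ∎

### 3.7 Lower Bounds

Both lower bounds use singleton tests of cost $1$ and i.i.d. coefficients. Each $W_i$ equals $1/p$ with probability $p$ and is $0$ otherwise, so its mean is $1$.

The first bound relies on a theorem of Dinur and Steurer (2014): for every $\varepsilon>0$, it is NP-hard to approximate set cover on $M$ elements within a factor $(1-\varepsilon)\ln M$.

**Theorem 3.12.** *Fix $\varepsilon\in(0,1)$ and a constant $C$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy has risk at most $((1-\varepsilon)\ln\rho+C)R^*$ on all LOPTs with i.i.d. two-point coefficients and unit costs. The same holds for randomized policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

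*Proof.* Take a set cover instance with $N$ sets, $M$ elements and optimum $k$. Identify each element with the collection $e\subseteq[N]$ of sets that cover it. By duplicating sets, we may assume $|e|\ge2$. Let $p=1/(M^2N)$ and
$$f(S)=\sum_e\min\{|S\cap e|,\ |e|-1\}.$$
For $w\ge0$ we have $\varphi(w)=\sum_e\big(\sum_{i\in e}w_i-\min_{i\in e}w_i\big)$, so
$$R(s)=\sum_e\Big[\min_{i\in e}m_i-\mathbb E_s\min_{i\in e}W_i\Big].$$
Every term is non-negative. If no member of $e$ is tested, its term is $1-p^{|e|-1}\in[1-p,1]$. In particular, $R_0\le M$.

Suppose that we test an optimal cover. The term of $e$ is then zero if all of $e$ is tested, or if a tested member of $e$ is zero. The remaining case has probability at most $p$, and there the term is at most $1$. Hence $R^*\le k+Mp\le(1+1/M)k$.

Conversely, simulate any policy and answer every test with zero. Take the sets it tests, and add one set for each element left uncovered. This is a cover, of size $k'$ say. The all-zero realization has probability $(1-p)^N$, so the policy's risk is at least
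$$(1-p)^{N+1}\,\mathbb Ek'\ge(1-2/M^2)\,\mathbb Ek'.$$
For $M\ge2$ this gives $R^*\ge1/2$, and thus $\rho\le2M$.

A policy as in the statement therefore yields $\mathbb Ek'\le(1-\varepsilon/2)k\ln M$ for all large $M$. Instances with bounded $M$ can be solved exactly. For a randomized policy, we repeat the simulation and keep the smallest cover. ∎

**Theorem 3.13.** *Consider a randomized policy that makes at most polynomially many (in $N$) value queries. For all large $N$, there is an LOPT with i.i.d. two-point coefficients, unit costs and $\rho\le2^N$ on which its risk is $\Omega(N/\log^2N)\,R^*$.*

*Proof.* Let $k=\lceil\log_2^2N\rceil$ and $p=2^{-N}N^{-2}$. For $H\subseteq[N]$, define
$$q_H(S)=\begin{cases}2^{|S|}&\text{if }|S|>N/2\text{ and }S\cap H\ne\emptyset\\0&\text{otherwise,}\end{cases}\qquad f_H(S)=2^N|S|-q_H(S).$$
For distinct $i,j\notin S$ we have $q_H(S+i)+q_H(S+j)\le q_H(S+i+j)$, so $f_H$ is submodular. It is also normalized and non-decreasing.

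Consider a state in which all observations are zero, and let $S\subseteq U$ be the random set of non-zero coefficients. Then $R(s)=q_H(U)-\mathbb E_sq_H(S)/p$. Since $q_H(S)\ne0$ requires $|S|\ge2$, the last term is at most $2^NN^2p=1$. Thus
$$q_H(U)-1\le R(s)\le q_H(U).$$

Now let $|H|=k$. One policy tests $H$, stops if it sees only zeros, and otherwise tests everything. It has no regret, so $1\le R^*\le k+1$. Also $R_0\le2^N$, so $\rho\le2^N$.

Choose $H$ uniformly among the sets of size $k$. Run the given policy with the oracle $f_{[N]}$ and all-zero observations, and list its queries together with its final untested set. A listed set distinguishes $q_H$ from $q_{[N]}$ only if it has more than $N/2$ elements and misses $H$. For each listed set this has probability at most $2^{-k}$. So with probability at least $1/2$ no listed set does, and the run is the same under $f_H$.

In that event, the policy either performs at least $N/2$ tests or stops with regret at least $2^{N/2}-1\ge N/2$. The all-zero realization has probability at least $1/2$. Hence the risk is at least $N/8$ for some $H$. ∎

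## 4 A General Testing Problem

### 4.1 Problem Formulation

We keep the blocks and tests of Section 3.2. The decision-maker now chooses $x$ from a compact set $X\subseteq\mathbb R^N$ and earns $W\cdot x+u(x)$, where $u$ is a known continuous function. The optimal value
$$\varphi(w)=\max_{x\in X}\,[w\cdot x+u(x)]$$
is convex and Lipschitz.

**Assumption 4.1.** The function $\varphi$ is submodular.

For example, this holds when $X=\{0,1\}^N$ and $u$ is a gross-substitutes, or $M^\natural$-concave, valuation (Murota, 2003).

**Theorem 4.2.** *Under Assumption 4.1, the first paragraph of Theorem 3.9 holds. Theorem 3.11 also holds if the value oracle is replaced by one that returns $\varphi(w)$ and a maximizer, both of polynomial bit length.*

*Proof.* Apart from the equal-means claims, Sections 3.2–3.6 use only the properties in Lemma 3.1 and the fact that a maximizer is a subgradient of $\varphi$. ∎

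### 4.2 Testing under a Budget

Let $Q_K(s)$ be the least expected regret of a policy that starts at $s$ and never spends more than $K>0$. We discard all tests that cost more than $K$.

**Theorem 4.3.** *Under Assumption 4.1, fix $L>0$. Repeatedly perform a test that maximizes $v_A/c_A$, until the total cost reaches $LK$ or all optimistic gains vanish. This policy spends less than $(L+1)K$. For every $\varepsilon\in(0,1]$, its expected regret is at most*
$$(1+\varepsilon)\,Q_K(s_0)+2R_0\,e^{-\varepsilon L/2}.$$

*Proof.* The bound on spending is immediate. By (3), $\zeta(s)\ge(R(s)-Q_K(s))/K$ at every state. The imitation argument of Lemma 3.7 shows that $Q_K$ does not increase in expectation when a test is performed.

Let $P_\varepsilon=(1-\varepsilon)R+\varepsilon P$, so that $R\le P_\varepsilon\le(1+\varepsilon)R$. Run the policy with no limit on cost. For its $t$-th test, let $c_t$ be the cost, $C_t$ the amount spent earlier, and $r_t$ the conditional expected decrease of $P_\varepsilon$. These numbers are determined before the test. Moreover, $r_t/c_t\ge\varepsilon\zeta$ at the state in which the test is chosen. Define
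$$F(\lambda)=P_\varepsilon(s_0)-\mathbb E\sum_tr_t\min\Big\{1,\frac{(\lambda-C_t)^+}{c_t}\Big\}.$$

Let $s_\lambda$ be the state after the tests with $C_t+c_t\le\lambda$. Let $s'_\lambda$ be the state after the tests with $C_t<\lambda$. Summing the expected decreases gives
$$\mathbb EP_\varepsilon(s'_\lambda)\le F(\lambda)\le\mathbb EP_\varepsilon(s_\lambda).$$

The function $F$ is absolutely continuous, and for almost every $\lambda$,
$$-F'(\lambda)\ge\varepsilon\,\mathbb E\zeta(s_\lambda)\ge\frac\varepsilon K\Big(\frac{F(\lambda)}{1+\varepsilon}-Q_K(s_0)\Big).$$
Integrating gives $F(LK)\le(1+\varepsilon)Q_K(s_0)+F(0)e^{-\varepsilon L/(1+\varepsilon)}$. The policy ends at $s'_{LK}$ and $F(0)\le2R_0$, which proves the bound. ∎

### 4.3 A Constant Factor for Local Objectives

Call a problem *$k$-local*, for $k\ge1$, if $\varphi$ is a linear function plus a finite sum $\sum_e\varphi_e$ with two properties. Each $\varphi_e$ is convex, Lipschitz and submodular. At most $k$ tests reveal a coordinate on which $\varphi_e$ depends.

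> **Policy 2**
>
> 1. Let $\mathcal A$ be the set of tests with $v_A(s)>c_A$. If it is empty, stop.
> 2. Perform a random $A\in\mathcal A$, chosen with probability proportional to $v_A(s)/c_A$. Update $s$ and go to step 1.

**Theorem 4.4.** *On every $k$-local problem, Policy 2 has risk at most $4kR^*$.*

*Proof.* The quantities $R$, $P$ and $v_A$ are additive in $\varphi$ and vanish for linear functions. For each summand, at most $k$ tests have a non-zero gain. By Lemma 3.5, each of these gains is at most twice the regret of that summand. Hence $\sum_Av_A(s)\le2kR(s)$.

Consider a state with $R(s)>2R^*(s)$. By (4), $\mathcal A$ is not empty. Put $Z=\sum_{A\in\mathcal A}v_A(s)/c_A$. The next test costs at most $2kR(s)/Z$ in expectation.

Let $\pi_A$ refer to an optimal policy from $s$. Tests outside $\mathcal A$ satisfy $v_A(s)\le c_A$, so (3) gives
$$\sum_{A\in\mathcal A}\pi_Av_A(s)\ge R(s)-R^*(s)\ge R(s)/2.$$
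By Lemma 3.7, the next test decreases the optimal risk by at least $R(s)/(2Z)$ in expectation. Its expected cost is thus at most $4k$ times this decrease.

Let $\sigma$ be the first state with $R(\sigma)\le2R^*(\sigma)$. The expected cost of reaching $\sigma$ is at most $4k(R^*-\mathbb ER^*(\sigma))$. Every later test costs less than the expected decrease of $P$, and the final regret is at most the final potential. So the risk from $\sigma$ is at most $P(\sigma)\le4R^*(\sigma)$. Adding the two bounds proves the theorem. ∎

**Corollary 4.5.** *Consider minimizing the weighted sum of completion times on one machine. Suppose that the processing times $p_i>0$ are known, and that the weights are independent with finite means and can be tested individually, at arbitrary positive costs, before scheduling. Then Policy 2 has risk at most $8R^*$. For explicit finite distributions it runs in polynomial time.*

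*Proof.* Sorting the jobs by $w_i/p_i$ orders every pair optimally. The negated optimum is therefore
$$\varphi(w)=-\sum_ip_iw_i+\sum_{i<j}\max\{-p_jw_i,\,-p_iw_j\}.$$
The maximum of two coordinates is submodular, and it remains so after positive scaling and simultaneous negation. So the problem is $2$-local. Its gains can be computed exactly by enumerating the outcomes of each pair. ∎

## 5 Concluding Remarks and Future Work

For independent coefficients on a polymatroid, a one-step rule approximates the optimal risk within $O(1+\log\rho)$, with no relation assumed among the distributions or the costs. This order of growth is the best possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. For unequal means, our bounds leave the best coefficient of $\ln\rho$ between $1$ and $2$. Our lower bounds use polymatroids with large singleton ranks, so a factor $O(1+\log\max_if(\{i\}))$ may be possible for integer polymatroids with singleton tests. Finally, our analysis requires a test to reveal each coefficient it touches completely. Extending the potential to repeated noisy measurements on general polymatroids would connect these results with optimal learning.

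## References

- Attias, C. (2016). *Combinatorial Optimization Problems with Testing*. M.Sc. thesis, Weizmann Institute of Science.
- Attias, C., Krauthgamer, R., Levi, R., and Shaposhnik, Y. (2017). Stochastic selection problems with testing. Working paper.
- Beyhaghi, H. and Cai, L. (2023). Pandora's problem with nonobligatory inspection: Optimal structure and a PTAS. *STOC*.
- Beyhaghi, H., Han, T., and Luqman, A. (2026). Multi-selection Pandora's problem with nonobligatory inspection: A PTAS and a structural separation. arXiv:2612.07825.
- Beyhaghi, H. and Kleinberg, R. (2019). Pandora's problem with nonobligatory inspection. *EC*.
- Chawla, S., Christou, D., and Dang, T. (2025). Commitment gap via correlation gap. arXiv:2508.20246.
- Chen, Y., Javdani, S., Karbasi, A., Bagnell, J. A., Srinivasa, S., and Krause, A. (2015). Submodular surrogates for value of information. *AAAI*.
- Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*.
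- Diwan, H., Hellerstein, L., Khanna, S., and Song, J. (2026). Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844.
- Doval, L. (2018). Whether or not to open Pandora's box. *Journal of Economic Theory*, 175.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Fu, H., Li, J., and Liu, D. (2023). Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*.
- Goel, A., Guha, S., and Munagala, K. (2010). How to probe for an extreme value. *ACM Transactions on Algorithms*, 7.
- Golovin, D. and Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42.
- Golovin, D., Krause, A., and Ray, D. (2010). Near-optimal Bayesian active learning with noisy observations. *NIPS*.
- Gupta, A., Nagarajan, V., and Singla, S. (2017). Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA*.
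- Karp, R. M. and Luby, M. (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.
- Levi, R., Magnanti, T., and Shaposhnik, Y. (2019). Scheduling with testing. *Management Science*, 65.
- Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
- Pitt, L. (1985). A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University.
- Ryzhov, I. O. and Powell, W. B. (2012). Information collection for linear programs with uncertain objective coefficients. *SIAM Journal on Optimization*, 22.
- Scully, Z. and Doval, L. (2024). Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.
- Singla, S. (2018). The price of information in combinatorial optimization. *SODA*.
- Wang, W., Gupta, A., and Williams, J. (2022). Probing to minimize. *ITCS*.
- Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica*, 47.
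- Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2.
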